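\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\gap}{\mathfrak{d}}
\newcommand{\sk}{\mathsf{k}}
\newcommand{\sL}{\mathsf{L}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\bf Rough volatility and the existence of robust optimal drift controls
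under model uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the robust control problem in which a family of models is driven by one
scalar Brownian motion and one control adapted to it. The control region is
compact and the control does not enter the diffusion. For finitely many models,
we prove that an optimal control exists from every initial state, without
convexity, if the joint volatility is elliptic on time average up to a small
logarithmic loss. Although the joint diffusion matrix has rank at most one, this
holds for a prevalent set of continuous time-dependent volatilities. The main
tool is a Zvonkin--Veretennikov theorem in arbitrary dimension with
one-dimensional noise. For a compact family of models, we deduce existence and
uniqueness for Baire generic bounded coefficients that are continuous in time.
Finally, for finitely many models with state-independent volatility, we allow a
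loss $r^{2\alpha}$ on intervals of length $r$. Existence can then fail for every
$\alpha>0$. With a convex control region, control-affine drift and running cost
uniformly convex in the control, the threshold is $\alpha=1/2$. Below it the
optimal control exists, is unique, and is characterized by the first-order
maximum principle. Above it there may be no optimal control.
\end{abstract}

\bigskip
\noindent{\bf AMS subject classifications}. 93E20, 49J35, 49J55, 60H10, 60H50

\bigskip
\noindent{\bf Key Words}. Stochastic optimal control, Model uncertainty, Strong
formulation, Regularization by noise, Maximum principle

\section{Introduction}

The maximum principle and its second-order refinements describe an optimal
control on the assumption that there is one. For stochastic systems they are
usually derived in the \emph{strong formulation}, where a Brownian motion is
given and the controls are adapted to it \cite{Peng,ZZ}. Existence in this
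formulation is delicate. Compactness methods produce an optimal control on an
enlarged probability space, and that control is relaxed unless a convexity
condition holds \cite{EKNJ}. The classical strong existence results concern
convex problems \cite{YZ} or uniformly elliptic uncontrolled diffusions. In the
second case one finds a measurable optimal feedback \cite{Bismut,Davis} and
solves the closed-loop equation by the theorem of Zvonkin \cite{Zvonkin} and
Veretennikov \cite{Ver}. For optimal feedbacks without strong solutions, see
\cite{CR,WZ}.

Hu and Wang \cite{HW} introduced a formulation of model uncertainty and proved a
maximum principle for it, which is also sufficient under convexity. Jing
\cite{Jing}, whose paper is our starting point, studied second-order necessary
conditions for a given singular optimal control in this formulation. A parameter
$\gamma\in\Gamma$ labels the possible models, for instance a bull and a bear
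market. All models share the control and a one-dimensional Brownian motion $W$.
We consider the case of uncontrolled diffusion:
\begin{equation}\label{state}
\left\{
\begin{aligned}
&\dif x_\gamma(t)=b_\gamma(t,x_\gamma(t),u(t))\dif t
+\sigma_\gamma(t,x_\gamma(t))\dif W(t),\quad t\in[0,T],\\
&x_\gamma(0)=x_0\in\R^n.
\end{aligned}
\right.
\end{equation}
Given a set $\Lambda$ of probability measures on $\Gamma$, put
\begin{equation}\label{cost}
\begin{gathered}
\cJ(u;\gamma):=\E\Big[\int_0^Tf_\gamma(t,x_\gamma(t),u(t))\dif t
+h_\gamma(x_\gamma(T))\Big],\\
J(u;\lambda):=\int_\Gamma\cJ(u;\gamma)\lambda(\dif\gamma),\qquad
J(u):=\sup_{\lambda\in\Lambda}J(u;\lambda).
\end{gathered}
\end{equation}

\begin{defi}
An admissible control is a process with values in $U\subset\R^m$ that is
progressively measurable for the augmented natural filtration of $W$. The set of
admissible controls is denoted by $\cU$. A minimizer of $J$ on $\cU$ is called
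an optimal control.
\end{defi}

Ellipticity of each model does not make this problem solvable. There are two
obstacles. First, a feedback must depend on the states of all the models, and
their joint diffusion matrix has rank at most one. Second, the supremum in
\eqref{cost} can reward tossing a coin at time zero, which Blumenthal's law
forbids. Section~\ref{secexam} exhibits two uniformly elliptic scalar models
with no robust optimal control.

The objective of this paper is to show that irregularity of the volatilities
\emph{in time} removes both obstacles. Suppose there are $N$ models, and let
$\Sigma=(\sigma_1,\dots,\sigma_N)\in\R^{D}$, $D=nN$. Our condition is
\begin{equation}\label{introR}
\frac1r\int_t^{t+r}\Sigma\Sigma^\top(s,x)\dif s\ \ge\
c\Big(\log\frac{eT}{r}\Big)^{-\kappa}I,\qquad \kappa=(D+4)^{-2}.
\end{equation}
For $D\ge2$ some loss as $r\to0$ is unavoidable, by Lebesgue's differentiation
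theorem. Under the standing assumptions of Section~\ref{secmain}, we prove the
following.
\begin{itemize}
\item Under \eqref{introR}, the equation $\dif X=\beta(t,X)\dif t+\Sigma(t,X)\dif W$
has a unique strong solution for every bounded Borel $\beta$
(Theorem~\ref{thmsde}). Almost every continuous $\Sigma(t)$, in the sense of
prevalence, satisfies \eqref{introR} (Proposition~\ref{propprev}).
\item For finitely many models satisfying \eqref{introR}, an optimal control
exists with no convexity assumption on $U,b,f,h$. Optimality is then equivalent
to a pointwise condition with one common worst-case measure, whether or not the
control is singular (Theorem~\ref{thmfinite}).
\item For an arbitrary compact $\Gamma$, a unique optimal control exists for
Baire generic bounded coefficients that are continuous in time
(Theorem~\ref{thmgeneric}).
\item The logarithm in \eqref{introR} cannot be replaced by any power
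$r^{2\alpha}$. For finitely many models with state-independent volatility and
uniform convexity in the control, a power is allowed, and the critical exponent
is $\alpha=1/2$. Below it the first-order maximum principle is sufficient,
without convexity in the state (Theorem~\ref{thmpower}).
\end{itemize}

We close the introduction with some remarks on earlier work and on the methods.
We are not aware of an earlier strong well-posedness theorem for all bounded
Borel drifts in dimension $D\ge2$ with a scalar Brownian motion. The results of
\cite{CJ,CdR} for degenerate noise need Sobolev or H\"older regularity of the
drift. The additive perturbations in \cite{CG,GG} are irregular paths in $\R^D$,
and the use of prevalence is inspired by \cite{GG}. We combine Zvonkin's
transformation with the logarithmic functional of Crippa and De Lellis
\cite{CDL}, in the stochastic form of Champagnat and Jabin \cite{CJ}. The usual
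$L^q$ bound on the Hessian of the transformation is not available under
\eqref{introR}. Our key estimate shows that the first $M$ dyadic scales
contribute only $o(\sqrt M)$ to this norm, and this is enough.

Randomizing by an initial Brownian increment is due to Pfeiffer \cite{Pf}, who
proved that the \emph{closure} of the set of reachable laws is convex. We need
exact attainment. It comes from an induction on faces, as in the theory around
Lyapunov's convexity theorem \cite{DWW,Olech}; see \cite{BG} for constrained
elliptic problems. Generic existence in deterministic control is studied in
\cite{IZ}. The positive part of Theorem~\ref{thmpower} uses the mild form of the
Bellman equation, as in \cite{GM}, and parallels Delarue's uniqueness theorem
for elliptic forward-backward systems \cite{Del}. Our last counterexample is a
cascade of shears, in the spirit of \cite{Tsi} and \cite{HR}.

The rest of the paper is arranged as follows. Section~\ref{secprel} collects
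inequalities from harmonic analysis. Section~\ref{secmain} states the
assumptions and results, and Section~\ref{secexam} gives an example.
Sections~\ref{secsde}--\ref{secpower} contain the proofs of the four theorems.
Auxiliary facts are placed in the appendix.

\subsection*{Notations}
We write $\mathbb F=\{\cF_t\}$ for the augmented natural filtration of $W$ and
$\E_t=\E[\,\cdot\,|\cF_t]$. Gradients $\nabla$ act on the space variable,
$A:A'=\mathrm{tr}(A^\top A')$, and $\langle x\rangle=1+|x|$. The norm of
$L^q([0,T]\times\R^D)$ is $\|\cdot\|_q$. We put $\sL(r)=\log(eT/r)$ for
$0<r\le T$. The positive constants $c,C$ may change from line to line, and
$\xi\lesssim\xi'$ means $\xi\le C\xi'$. Growth conditions in $x$ are always
uniform in the other variables.

\section{Preliminaries in harmonic analysis}\label{secprel}

Let $\Delta_i$, $i\ge0$, be the inhomogeneous Littlewood--Paley blocks in the
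variable $x\in\R^D$; see \cite[Chapter 2]{BCD}. Let $2\le q<\infty$. The blocks
are uniformly bounded on $L^q$, and $g=\sum_i\Delta_ig$ in $L^q$. Bernstein's
inequalities give
\begin{equation}\label{bern}
\|\nabla\Delta_ig\|_q\lesssim2^i\|\Delta_ig\|_q\quad(i\ge0),\qquad
\|\Delta_ig\|_q\lesssim2^{-i}\|\nabla g\|_q\quad(i\ge1).
\end{equation}
For $i\ge1$ one can also write $\Delta_ig=\operatorname{div}\varphi$ with
$\|\varphi\|_q\lesssim2^{-i}\|\Delta_ig\|_q$. The embeddings
$B^0_{q,2}\subset L^q\subset B^0_{q,q}$, applied at each time, and Minkowski's
inequality yield
\begin{equation}\label{besov}
\Big(\sum_i\|\Delta_ig\|_q^q\Big)^{1/q}\lesssim\|g\|_q
\lesssim\Big(\sum_i\|\Delta_ig\|_q^2\Big)^{1/2}.
\end{equation}
The Hardy--Littlewood maximal operator $\mathsf M$ in $x$ is bounded on $L^q$.
For $\varphi\in C^1(\R^D)$ it satisfies (see \cite[(3.1)]{CJ})
\begin{equation}\label{maxi}
|\varphi(x)-\varphi(y)|\lesssim|x-y|
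\big(\mathsf M|\nabla\varphi|(x)+\mathsf M|\nabla\varphi|(y)\big).
\end{equation}

\section{Formulation and main results}\label{secmain}

The standing assumptions on \eqref{state}--\eqref{cost} are the following.
\begin{description}
\item[(H1)] $U\subset\R^m$ is nonempty and compact, $\Gamma$ is a compact metric
space, and $\Lambda$ is nonempty, convex and weakly compact.
\item[(H2)] The functions $b,\sigma,f,h$ are Borel, continuous in
$(\gamma,x,u)$, and twice continuously differentiable in $x$ with bounded second
derivatives. Moreover $b,\sigma,\partial_xb,\partial_x\sigma$ are bounded, and
so are the values of $f,h,\partial_xf,\partial_xh$ at $x=0$.
\end{description}
Denote by $\Lambda^u$ the set of $\lambda\in\Lambda$ with $J(u;\lambda)=J(u)$.

When $\Gamma=\{1,\dots,N\}$, put $D=nN$ and $\cJ(u)=(\cJ(u;\gamma))_\gamma\in\R^N$.
With $X=(x_\gamma)_\gamma$, $B=(b_\gamma)_\gamma$ and
$\Sigma=(\sigma_\gamma)_\gamma$, the system \eqref{state} reads
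\[
\dif X(t)=B(t,X(t),u(t))\dif t+\Sigma(t,X(t))\dif W(t),\qquad
X(0)=X_0:=(x_0,\dots,x_0).
\]
Our main hypothesis concerns $\Sigma$ alone.
\begin{description}
\item[(R)] There is $c>0$ such that, with $\kappa=(D+4)^{-2}$,
\[
\mathsf C_{t,s}(x):=\int_t^s\Sigma\Sigma^\top(r,x)\dif r\ \ge\
c\,(s-t)\,\sL(s-t)^{-\kappa}I,\qquad0\le t<s\le T,\ x\in\R^D.
\]
\end{description}

To produce examples, let $n_k=2^{2^k}$. On an auxiliary probability space, take
independent vectors $\zeta_{k,j}$ uniformly distributed on
$\{\pm e_1,\dots,\pm e_D\}$, and define the continuous function
\begin{equation}\label{defw}
w(t)=\sum_{k\ge1}k^{-2}\,\zeta_{k,\lfloor n_kt/T\rfloor}\,\sin(\pi n_kt/T).
\end{equation}
Each realization of $w$ will be used as a deterministic coefficient.

\begin{prop}\label{propprev}
Let $\Sigma=\Sigma_1(t)+\Sigma_2(t,x)$, where both terms are bounded and Borel,
and $\Sigma_2$ is H\"older continuous in $t$ uniformly in $x$. For each
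$\eta\ne0$, the function $\Sigma+\eta w$ satisfies \emph{(R)} for almost every
$(\zeta_{k,j})$. In particular, \emph{(R)} holds on a subset of
$C([0,T];\R^D)$ that is prevalent in the sense of \cite{HSY}.
\end{prop}

The proof is in the appendix. Our first result involves no control.

\begin{thm}\label{thmsde}
Let $D\ge1$. Let $\Sigma:[0,T]\times\R^D\to\R^D$ be bounded and Borel, of class
$C^1$ in $x$ with bounded derivative, and assume \emph{(R)}. For every bounded
Borel $\beta:[0,T]\times\R^D\to\R^D$ and every $X_0\in\R^D$, the equation
\begin{equation}\label{sde}
\dif X(t)=\beta(t,X(t))\dif t+\Sigma(t,X(t))\dif W(t),\qquad X(0)=X_0,
\end{equation}
with $W$ one-dimensional, has a strong solution, and pathwise uniqueness holds.
\end{thm}

The next two theorems are the main existence results.

\begin{thm}\label{thmfinite}
Let $\Gamma$ be finite and assume \emph{(H1)}, \emph{(H2)} and \emph{(R)}. For
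every $x_0$ the following statements hold.

\emph{(i)} The set $\cK=\{\cJ(u):u\in\cU\}\subset\R^N$ is compact and convex.

\emph{(ii)} There are an optimal control $\bar u$ and $\lambda^*\in\Lambda$ such
that
\[
J(\bar u;\lambda)\le J(\bar u;\lambda^*)\le J(u;\lambda^*),\qquad
u\in\cU,\ \lambda\in\Lambda.
\]

\emph{(iii)} There is a Borel map $p^*:[0,T]\times\R^D\to\R^D$, given by
\eqref{pstar}, with the following property. A control $u$ with state $X$ is
optimal if and only if $\lambda^*\in\Lambda^u$ and, $\dif t\otimes\PP$-a.e.,
$u(t)$ minimizes over $U$ the function
\[
v\mapsto\sum_\gamma\lambda^*_\gamma f_\gamma(t,x_\gamma(t),v)
+p^*(t,X(t))\cdot B(t,X(t),v).
\]
\end{thm}

For general $\Gamma$, let $\mathcal D$ be the space of all
$\theta=(b,\sigma,f,h)$ that are bounded and uniformly continuous in
$(\gamma,t,x,u)$, together with their $x$-derivatives up to order two. It is a
Banach space under the corresponding supremum norm. We give $\cU$ the complete
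metric $\E\int_0^T|u-u'|\dif t$.

\begin{thm}\label{thmgeneric}
Assume \emph{(H1)} and fix $x_0$. For all $\theta$ in a dense $G_\delta$ subset
of $\mathcal D$, there is a unique optimal control, and every minimizing
sequence converges to it.
\end{thm}

To examine how far (R) can be weakened, we introduce two more conditions for
finite $\Gamma$.
\begin{description}
\item[(R$_\alpha$)] $\Sigma$ does not depend on $x$, and
$\mathsf C_{t,s}\ge c\,(s-t)^{1+2\alpha}I$ for $0\le t<s\le T$.
\item[(C)] $U$ is convex, $b$ is affine in $u$, $f-c|u|^2$ is convex in $u$ for
some $c>0$, and $\partial_xf$ is uniformly Lipschitz in $u$.
\end{description}
When $\Sigma$ does not depend on $x$, the adjoint equations of a control $u$ are
\[
\dif P_\gamma=-\big[\partial_xb_\gamma(t,x_\gamma,u)^\top P_\gamma
-\partial_xf_\gamma(t,x_\gamma,u)\big]\dif t+Q_\gamma\dif W,\qquad
P_\gamma(T)=-\partial_xh_\gamma(x_\gamma(T)).
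\]
The robust maximum principle asks that, for some $\lambda\in\Lambda^u$,
\begin{equation}\label{mp}
u(t)\in\operatorname*{arg\,max}_{v\in U}\sum_\gamma\lambda_\gamma
\big[P_\gamma(t)\cdot b_\gamma(t,x_\gamma(t),v)-f_\gamma(t,x_\gamma(t),v)\big]
\quad\dif t\otimes\PP\text{-a.e.}
\end{equation}

\begin{thm}\label{thmpower}
Let $\Gamma$ be finite, and let $\Sigma$ be bounded, Borel and independent of $x$.

\emph{(i)} Assume \emph{(H1)}, \emph{(H2)}, \emph{(C)}, and \emph{(R$_\alpha$)}
with $0\le\alpha<1/2$. Then there is a unique optimal control, and it is the
only control satisfying the robust maximum principle.

\emph{(ii)} Let $N\ge2$ and suppose that $|\Sigma(t)-\Sigma(0)|\lesssim t^\alpha$
for some $\alpha>1/2$. Then there are $U,\Lambda,b,f,h$ satisfying \emph{(H1)},
\emph{(H2)} and \emph{(C)} for which no optimal control exists. In particular,
\emph{(i)} is false for every $\alpha>1/2$.

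\emph{(iii)} For every $\alpha>0$ there is a problem with $N=1$ and $n=2$ that
satisfies \emph{(H1)}, \emph{(H2)} and \emph{(R$_\alpha$)} and has no optimal
control. For the same $\Sigma$ and some bounded Borel $\beta$, equation
\eqref{sde} has no strong solution.
\end{thm}

\begin{rem}
In Theorem~\ref{thmfinite}, every optimal control minimizes the ordinary cost
$J(\cdot;\lambda^*)$. Hence the necessary conditions for that ordinary problem,
of any order, hold with the one measure $\lambda^*$ whenever their own
hypotheses are met. In \cite{Jing} a common measure for the second-order
condition is obtained under an additional monotonicity assumption.
\end{rem}

\begin{rem}
Unlike \cite{HW,Jing}, we exclude control in the diffusion, and
Theorem~\ref{thmfinite} would be false otherwise. Take one model with
$U=\{-1,1\}$, $\dif x=u\,\dif W$, $x_0=0$, $f=-ux$ and $h=0$. Every state is a
Brownian motion, and sampling $\operatorname{sgn}x$ on fine time grids shows that
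$\inf J=-\int_0^T\E|W(t)|\dif t$. A minimizer would give a strong solution of
Tanaka's equation, which has none. We do not determine the best exponent
$\kappa$ in \emph{(R)}, nor the case $\alpha=1/2$ of Theorem~\ref{thmpower}.
\end{rem}

\section{Motivating example}\label{secexam}

Let $n=m=T=1$, $x_0=0$, $U=[-1,1]$ and $\Gamma=\{1,2\}$, and let $\Lambda$
consist of all probability vectors. Consider
\[
\dif x_1=u\,\dif t+\sigma_1(t)\dif W,\qquad
\dif x_2=-u\,\dif t+\sigma_2(t)\dif W,
\]
with $f_1=\frac12u^2+u$, $f_2=\frac12u^2-u$ and $h_1=h_2=-x^2$.

Take first $\sigma_1=\sigma_2=1$. With $y=\int_0^1u\,\dif t$, we have
\[
J(u)=\E\Big[\frac12\int_0^1u^2\dif t-y^2\Big]-1+\big|\E[y(1-2W(1))]\big|.
\]
Since $y^2\le\int_0^1u^2\dif t\le1$, we get $J\ge-3/2$. The controls
$\operatorname{sgn}(W(\delta))1_{\{t>\delta\}}$ approach this bound as
$\delta\to0$. A control attaining it would be constant in time with values
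$\pm1$, hence deterministic by Blumenthal's law. The last term of $J$ would then
equal $1$. So there is no optimal control. Moreover, $u\equiv0$ satisfies
\eqref{mp} with $\lambda=(\frac12,\frac12)$ and $P_1=P_2=2W$, although $J(0)=-1$.

Now take $(\sigma_1,\sigma_2)=(1,1)+\eta w$, with $\eta\ne0$ arbitrarily small.
For almost every realization of \eqref{defw}, (R) holds, and so does
(R$_\alpha$) for all $\alpha>0$. By Theorem~\ref{thmpower}(i), the robust
maximum principle has exactly one solution, and it is optimal. If the term
$\frac12u^2$ is deleted, the Hamiltonians become affine in the control. The same
argument shows that the unperturbed problem has no solution, while the perturbed
one has a solution by Theorem~\ref{thmfinite}.

\section{The proof of Theorem~\ref{thmsde}}\label{secsde}

\subsection{Technical lemmas}

In this section the filtration may be any one for which $W$ is a Brownian
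motion. Put
\[
a=\Sigma\Sigma^\top,\qquad\ell(r)=\sL(r)^{1/(2D+8)},\qquad
G_r(z)=r^{-D/2}e^{-c|z|^2/r}.
\]
For $\varepsilon\in[0,1]$ and $r=s-t>0$, let $\sk^\varepsilon(t,x;s,y)$ be the
centered Gaussian density with covariance $\mathsf C_{t,s}(y)+\varepsilon I$,
evaluated at $x-y$. The superscript is omitted when $\varepsilon=0$. By (R), the
eigenvalues of this covariance lie between $c(r+\varepsilon)\sL(r)^{-\kappa}$ and
$C(r+\varepsilon)$. Since $\kappa(D+4)/2=1/(2D+8)$, it follows that
\begin{equation}\label{k1}
|\nabla_x^i\sk^\varepsilon|\lesssim
\ell(r)(r+\varepsilon)^{-i/2}G_{r+\varepsilon}(x-y),\qquad0\le i\le4.
\end{equation}
Differentiating a Gaussian density with respect to its covariance gives
\begin{equation}\label{k2}
\partial_t\sk^\varepsilon=-\tfrac12a(t,y):\nabla_x^2\sk^\varepsilon,\qquad
(\partial_{x_l}+\partial_{y_l})\sk
=\tfrac12\partial_{y_l}\mathsf C_{t,s}(y):\nabla_x^2\sk,
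\end{equation}
where $|\partial_{y_l}\mathsf C_{t,s}|\lesssim r$. For Borel $g$ of polynomial
growth, define
\begin{align*}
\cG^\varepsilon g(t,x)&=\int_t^T\!\!\int\sk^\varepsilon(t,x;s,y)g(s,y)\dif y\dif s,\\
\cE^\varepsilon g(t,x)&=\frac12\int_t^T\!\!\int\big(a(t,x)-a(t,y)\big):
\nabla_x^2\sk^\varepsilon(t,x;s,y)\,g(s,y)\dif y\dif s.
\end{align*}
As $a$ is Lipschitz in $x$, the kernels of $\cG^\varepsilon$,
$\nabla\cG^\varepsilon$ and $\cE^\varepsilon$ are all bounded by
\begin{equation}\label{k3}
C\ell(r)r^{-1/2}G_{r+\varepsilon}(x-y).
\end{equation}

For $K>0$, let $\cX_K$ be the class of continuous adapted processes with
$X(0)=X_0$ and $\dif X=\beta_t\dif t+\Sigma(t,X)\dif W$, where $\beta_t$ is
progressively measurable and $|\beta_t|\le K$. All moments of $\sup_t|X(t)|$ are
bounded uniformly on $\cX_K$.

\begin{lem}\label{lemito}
Let $g$ be Borel of polynomial growth, $v=\cG g$, and $X\in\cX_K$.

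\emph{(i)} $\E\int_0^T|g(t,X(t))|\dif t\le C_K\|g\|_{D+3}$.

\emph{(ii)} If $g_k\to0$ a.e.\ with a common polynomial bound, then
$\E\int_0^T|g_k(t,X(t))|\dif t\to0$ uniformly on $\cX_K$. If $X^k\in\cX_K$ and
$\sup_t|X^k-X|\to0$ in probability, then $g(\cdot,X^k)\to g(\cdot,X)$ in
$L^1(\dif t\otimes\PP)$.

\emph{(iii)} The functions $v$ and $\nabla v$ are $\frac14$-H\"older in $t$,
locally uniformly in $x$, and
\begin{equation}\label{ito}
\dif v(t,X(t))=\big[-g+\cE g+\beta_t\cdot\nabla v\big](t,X(t))\dif t
+(\nabla v\cdot\Sigma)(t,X(t))\dif W(t).
\end{equation}
\end{lem}

\begin{proof}
For $\varepsilon>0$, the function $\cG^\varepsilon g$ is smooth in $x$, and it and
its $x$-derivatives are locally Lipschitz in $t$. By \eqref{k2},
\[
\big(\partial_t+\tfrac12a:\nabla^2\big)\cG^\varepsilon g
=-g^\varepsilon+\cE^\varepsilon g,
\]
where $g^\varepsilon(t,\cdot)$ is the convolution of $g(t,\cdot)$ with the
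Gaussian density of covariance $\varepsilon I$. If $g\ge0$ is continuous with
compact support, It\^o's formula gives
\[
\E\int_0^Tg^\varepsilon(t,X(t))\dif t\le\sup|\cG^\varepsilon g|
+T\sup|\cE^\varepsilon g|+KT\sup|\nabla\cG^\varepsilon g|\le C_K\|g\|_{D+3}.
\]
The last step is H\"older's inequality. Indeed, for $p>D+2$ the kernel
\eqref{k3} is bounded in $L^{p/(p-1)}(\dif s\,\dif y)$, uniformly in
$\varepsilon$. Let $\varepsilon\to0$. The resulting bound on the occupation
measure extends to Borel $g$, which proves (i).

The first claim of (ii) follows from (i) on a large ball and from the moment
bounds outside it. The second follows from the first, by approximating $g$
a.e.\ with continuous functions.

For (iii), compare two times at distance $\tau$. Use \eqref{k3} for lags
$r\le2\tau$. For larger lags, use the bound
$|\partial_t\sk|+|\partial_t\nabla_x\sk|\lesssim\ell(r)r^{-3/2}G_r$, which follows
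from \eqref{k1} and \eqref{k2}. Locally in $x$, the increments of $v$ and
$\nabla v$ are therefore at most
\[
C\int_0^T\ell(r)\min\{r^{-1/2},\tau r^{-3/2}\}\dif r\lesssim\tau^{1/4}.
\]
Finally, as $\varepsilon\to0$, the functions $\cG^\varepsilon g$,
$\nabla\cG^\varepsilon g$ and $\cE^\varepsilon g$ converge pointwise, and
$g^\varepsilon\to g$ a.e. All of them have a common polynomial bound by
\eqref{k3}. By (ii) we may pass to the limit in It\^o's formula for
$\cG^\varepsilon g$, and we obtain \eqref{ito}.
\end{proof}

Write $\cG=\sum_{j\ge0}\cG_j$, where $\cG_j$ is the part of the integral with
$4^{-j-1}T<s-t\le4^{-j}T$. The next lemma replaces the elliptic $W^{2,q}$
estimate. What matters is that the exponent of $M$ is less than $1/2$.

\begin{lem}\label{lemhess}
Let $q=2D+6$ and $\vartheta=\frac1{2D+6}-\frac1{2D+8}>0$. For all integers $M\ge1$,
\[
\Big\|\nabla^2\sum_{j<M}\cG_jg\Big\|_q\lesssim M^{1/2-\vartheta}\|g\|_q.
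\]
\end{lem}

\begin{proof}
Let $T_j$ be a fixed entry of $\nabla^2\cG_j$, and put $\ell_M=M^{1/(2D+8)}$. Let
$j<M$. By Young's inequality, a kernel bounded by $\ell(r)r^{-i/2}G_r(x-y)$ and
supported on the lags of $\cG_j$ defines an operator on $L^q$ of norm at most
$C\ell_M2^{(i-2)j}$. Thus \eqref{k1} gives
\[
\|\nabla T_jg\|_q\lesssim\ell_M2^j\|g\|_q,\qquad
\|\nabla\cG_jg\|_q\lesssim\ell_M2^{-j}\|g\|_q.
\]
Combine \eqref{bern} with the first bound for $i>j$, and with the second for
$i\le j$. This yields
\begin{equation}\label{out}
\|\Delta_iT_jg\|_q\lesssim\ell_M2^{-|i-j|}\|g\|_q.
\end{equation}
Next, \eqref{k1} and \eqref{k2} show that
$|(\partial_{x_l}+\partial_{y_l})\nabla_x^i\sk|\lesssim\ell(r)r^{-i/2}G_r$ for
$i=1,2$. Integration by parts in $y$ therefore gives
\[
\|T_j\operatorname{div}\varphi\|_q\lesssim\ell_M2^j\|\varphi\|_q,\qquad
\|T_jg\|_q\lesssim\ell_M2^{-j}\big(\|\nabla g\|_q+\|g\|_q\big).
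\]
Apply these bounds to $\Delta_kg$, the first for $k>j$ and the second for
$k\le j$. We find $\|T_j\Delta_kg\|_q\lesssim\ell_M2^{-|j-k|}\|\Delta_kg\|_q$.
Take the geometric mean of this estimate and of \eqref{out} for $\Delta_kg$, and
sum over $k$:
\[
\|\Delta_iT_jg\|_q\lesssim\ell_M2^{-|i-j|/2}c_j,\qquad
c_j:=\sum_k2^{-|j-k|/2}\|\Delta_kg\|_q.
\]
The left inequality in \eqref{besov} gives
$(\sum_jc_j^q)^{1/q}\lesssim\|g\|_q$. The right one, with the inequalities of
Young and H\"older for sequences, now gives
\[
\Big\|\sum_{j<M}T_jg\Big\|_q\lesssim\ell_M\Big(\sum_{j<M}c_j^2\Big)^{1/2}
\lesssim\ell_MM^{1/2-1/q}\|g\|_q.\qedhere
\]
\end{proof}

\begin{lem}\label{lemstab}
Let $\beta$ be bounded and Borel, and $T'\le T$. Let $X^k,\tilde X^k\in\cX_K$ have
drifts $\beta(t,X^k(t))+e^k_t$ and $\beta(t,\tilde X^k(t))+\tilde e^k_t$. If
$\epsilon_k:=\E\int_0^{T'}(|e^k_t|+|\tilde e^k_t|)\dif t\to0$, then
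$\sup_{t\le T'}|X^k(t)-\tilde X^k(t)|\to0$ in probability.
\end{lem}

\begin{proof}
By induction over a partition, it suffices to treat an interval
$[t_0,t_1]\subset[0,T']$ of small fixed length, assuming that
$X^k(t_0)-\tilde X^k(t_0)\to0$ in probability. By \eqref{k3}, the operators $\cE$
and $\nabla\cG$ have small norm on bounded functions on $[t_0,t_1]\times\R^D$,
extended by zero. So the equation
\[
g=\beta+\cE g+(\beta\cdot\nabla)\cG g
\]
has a bounded $\R^D$-valued solution on this strip, and $v=\cG g$ satisfies
$|\nabla v|\le1/2$. Put $Y^k=X^k+v(\cdot,X^k)$ and
$\hat\Sigma=(I+\nabla v)\Sigma$. By \eqref{ito},
\[
\dif Y^k=(I+\nabla v(t,X^k))e^k_t\dif t+\hat\Sigma(t,X^k)\dif W.
\]
Define $\tilde Y^k$ in the same way, and let $Z^k=Y^k-\tilde Y^k$. Then
$\frac12|X^k-\tilde X^k|\le|Z^k|\le\frac32|X^k-\tilde X^k|$.

Fix $R\ge1$ and $M\ge1$. Put $\delta=2^{-M/2}$ and $g_R=g1_{\{|x|\le2R\}}$, and
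split
\[
v=\sum_{j<M}\cG_jg_R+\sum_{j\ge M}\cG_jg_R+\cG(g-g_R)=:v_1+v_2+v_3.
\]
By \eqref{k1}, $|\nabla v_2|\lesssim\delta$ everywhere and $|\nabla^2v_3|\lesssim1$
for $|x|\le R$. With $\Theta=1+\mathsf M|\nabla^2v_1|$, inequality \eqref{maxi} gives
\[
|\hat\Sigma(t,x)-\hat\Sigma(t,y)|\lesssim(|x-y|+\delta)
\big(\Theta(t,x)+\Theta(t,y)\big),\qquad|x|,|y|\le R.
\]
Since $q=2(D+3)$, Lemmas~\ref{lemito}(i) and \ref{lemhess} show that, for every
$X\in\cX_K$,
\[
\E\int_{t_0}^{t_1}\Theta(t,X(t))^2\dif t\lesssim1+\|\nabla^2v_1\|_q^2
\le C_RM^{1-2\vartheta}.
\]

Let $\Phi(z)=\log(1+|z|^2/\delta^2)$. Then $|\nabla\Phi|\le1/\delta$ and
$|\nabla^2\Phi(z)|\lesssim(|z|+\delta)^{-2}$. Given $\eta>0$, let $\tau$ be the
minimum of $t_1$ and the first time $t\ge t_0$ at which $|Z^k|\ge\eta$ or
$|X^k|\vee|\tilde X^k|\ge R$. It\^o's formula yields
\[
\E\Phi(Z^k(\tau))\le\E\Phi(Z^k(t_0))+C\delta^{-1}\epsilon_k+C_RM^{1-2\vartheta}.
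\]
The first two terms on the right tend to zero as $k\to\infty$, the first one by
the uniform moment bounds. Consequently
\[
\limsup_{k\to\infty}\PP(|Z^k(\tau)|\ge\eta)\le
\frac{C_RM^{1-2\vartheta}}{\log(1+\eta^22^M)}.
\]
The left side does not depend on $M$, and the right side tends to zero as
$M\to\infty$. The probability that $|X^k|\vee|\tilde X^k|$ reaches $R$ tends to
zero as $R\to\infty$, uniformly in $k$. The lemma follows.
\end{proof}

\subsection{The proof of Theorem~\ref{thmsde}}

\begin{proof}
Pathwise uniqueness is Lemma~\ref{lemstab} with $e^k=\tilde e^k=0$. For
existence, let $\beta_k$ be mollifications of $\beta$ in $x$, and let $X^k$ be
the strong solutions with drifts $\beta_k$. They belong to $\cX_K$ with
$K=\sup|\beta|$. By Lemma~\ref{lemito}(ii), $(\beta_k-\beta)(\cdot,X^k)\to0$ in
$L^1$. Lemma~\ref{lemstab}, applied to any two subsequences, shows that $X^k$
converges uniformly in probability to an $\mathbb F$-adapted process $X$. The
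process $X-\int_0^\cdot\Sigma(t,X)\dif W$ is a limit of $K$-Lipschitz processes,
so $X\in\cX_K$. Lemma~\ref{lemito}(ii) then gives
$\beta(\cdot,X^k)\to\beta(\cdot,X)$ in $L^1$. Hence $X$ solves \eqref{sde}.
\end{proof}

\section{The proof of Theorem~\ref{thmfinite}}\label{secfinite}

By It\^o's formula, $\cJ(u)=\E\int_0^TF(t,X(t),u(t))\dif t$, where
\[
F_\gamma=f_\gamma+\partial_xh_\gamma\cdot b_\gamma
+\tfrac12\sigma_\gamma^\top\partial_{xx}h_\gamma\sigma_\gamma+h_\gamma(x_0)/T.
\]
The function $F$ is continuous in $u$ and has quadratic growth.

Call a Borel set $A\subset[0,T]\times\R^D\times U$ a \emph{constraint} if all its
sections $A(t,x)$ are nonempty and compact. Let $\cU(A)$ be the set of
admissible controls with $u(t)\in A(t,X(t))$ a.e. Put $\cK(A)=\cJ(\cU(A))$, and
let $\widehat\cK(A)$ be its closed convex hull, which is compact. By
Lemma~\ref{lemsel}, $A$ has a Borel selector $\phi$. Theorem~\ref{thmsde} solves
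the equation with drift $B(t,x,\phi(t,x))$, so $\phi$ generates a control
$\phi(\cdot,X)\in\cU(A)$. We call such controls \emph{feedback controls}.

\begin{proof}[The proof of Theorem~\ref{thmfinite}]
We shall prove that $\cK(A)=\widehat\cK(A)$ for every constraint $A$.

\textbf{Step 1:} \ We first minimize linear functions of $\cJ$. Fix $A$ and
$\lambda\in\R^N$, and put
\[
\mathcal H(t,x,p)=\min_{v\in A(t,x)}\{\lambda\cdot F(t,x,v)+p\cdot B(t,x,v)\}.
\]
This function is Borel by Lemma~\ref{lemsel}, and uniformly Lipschitz in $p$. By
\eqref{k3}, for large $\mu$ the map
$g\mapsto\cE g+\mathcal H(\cdot,\cdot,\nabla\cG g)$ is a contraction on Borel
functions with the norm $\sup e^{-\mu(T-t)}\langle x\rangle^{-2}|g(t,x)|$. Let $g$
be its fixed point, $V=\cG g$, and
\[
\gap(t,x,v)=\lambda\cdot F(t,x,v)+\nabla V(t,x)\cdot B(t,x,v)
-\mathcal H(t,x,\nabla V(t,x)).
\]
By \eqref{ito}, for \emph{every} $u\in\cU$,
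\begin{equation}\label{verif}
\lambda\cdot\cJ(u)=V(0,X_0)+\E\int_0^T\gap(t,X(t),u(t))\dif t.
\end{equation}
We have $\gap\ge0$ on $A$, and $A_\lambda:=A\cap\{\gap=0\}$ is again a constraint.
Hence the minimum of $\lambda\cdot\cJ$ on $\cU(A)$ is $V(0,X_0)$, and the set of
minimizers is $\cU(A_\lambda)$. This set contains a feedback control. As
$\lambda$ is arbitrary, $\widehat\cK(A)$ is the closed convex hull of the cost
vectors of the feedback controls in $\cU(A)$.

\textbf{Step 2:} \ We show that each point $z$ of the relative interior of
$\widehat\cK(A)$ belongs to $\cK(A)$. Let $\mathbb A$ be the affine hull of
$\widehat\cK(A)$, and take a small simplex in $\mathbb A$ around $z$. By Step 1,
its vertices are convex combinations of the cost vectors $z_1,\dots,z_l$ of
finitely many selectors $\phi_1,\dots,\phi_l$ of $A$. So there are a closed ball
$\mathbb B\subset\mathbb A$ centered at $z$, and probability vectors $\pi(y)$
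depending continuously on $y\in\mathbb B$, such that $\sum_i\pi_i(y)z_i=y$.

For $\delta>0$, let $u^{i,\delta}$ be generated by the selector equal to $\phi_1$
for $t\le\delta$ and to $\phi_i$ afterwards. Let $X^{i,\delta}$ be its state, and
put $S^{i,\delta}=\int_0^TF(t,X^{i,\delta},u^{i,\delta})\dif t$. By
Lemma~\ref{lemstab}, these controls coincide on $[0,\delta]$. By
Lemmas~\ref{lemstab} and \ref{lemito}(ii), $S^{i,\delta}$ converges in $L^1$, as
$\delta\to0$, to the random cost $S^i$ generated by $\phi_i$. Blumenthal's law
gives $\E_\delta S^i\to z_i$ in $L^1$. Therefore
\[
\epsilon(\delta):=\sum_i\E\,|\E_\delta S^{i,\delta}-z_i|\longrightarrow0.
\]
Divide the real line into consecutive intervals $I_i(y)$ such that the events
$E_i(y)=\{W(\delta)\in I_i(y)\}$ have probabilities $\pi_i(y)$. The control
$u^y=\sum_i1_{E_i(y)}u^{i,\delta}$ is admissible, and its state is
$\sum_i1_{E_i(y)}X^{i,\delta}$. Thus $u^y\in\cU(A)$, and
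\[
\cJ(u^y)=\sum_i\E\big[1_{E_i(y)}\E_\delta S^{i,\delta}\big]\in\mathbb A.
\]
This vector is continuous in $y$, and $|\cJ(u^y)-y|\le\epsilon(\delta)$. For small
$\delta$, the map $y\mapsto z+y-\cJ(u^y)$ sends $\mathbb B$ into itself. By
Brouwer's theorem it has a fixed point $y$, and then $\cJ(u^y)=z$.

\textbf{Step 3:} \ We show that if $z$ minimizes $y\mapsto\lambda\cdot y$ on
$\widehat\cK(A)$, then $z\in\widehat\cK(A_\lambda)$. By Step 2 there are
$u^k\in\cU(A)$, with states $X^k$, such that $\cJ(u^k)\to z$. By \eqref{verif},
$\E\int_0^T\gap(t,X^k,u^k)\dif t\to0$. Take any $\lambda'\in\R^N$, and let
$V',\gap'$ be given by Step 1 for the pair $(A_\lambda,\lambda')$. Put
\[
\rho_j(t,x)=\max_{v\in A(t,x)}\big(-\gap'(t,x,v)-j\,\gap(t,x,v)\big)^+.
\]
On the compact set $A(t,x)$, we have $\gap'\ge0$ wherever $\gap=0$. By Dini's
theorem $\rho_j\downarrow0$ pointwise, and $\rho_0$ has quadratic growth. Identity
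\eqref{verif} for $(A_\lambda,\lambda')$ gives
\[
\lambda'\cdot\cJ(u^k)\ge V'(0,X_0)-j\,\E\int_0^T\gap(t,X^k,u^k)\dif t
-\E\int_0^T\rho_j(t,X^k)\dif t.
\]
Let $k\to\infty$ and then $j\to\infty$, using the uniformity in
Lemma~\ref{lemito}(ii). We obtain
$\lambda'\cdot z\ge V'(0,X_0)=\min_{y\in\cK(A_\lambda)}\lambda'\cdot y$. Since
$\lambda'$ is arbitrary, $z\in\widehat\cK(A_\lambda)$.

\textbf{Step 4:} \ We conclude by induction on the dimension of $\widehat\cK(A)$.
Dimension zero is trivial, and Step 2 covers the relative interior. A point $z$
of the relative boundary minimizes some linear function $\lambda$ that is not
constant on $\widehat\cK(A)$. Then $\widehat\cK(A_\lambda)$ has smaller dimension.
By Step 3 and the induction hypothesis, $z\in\cK(A_\lambda)\subset\cK(A)$.

Taking $A(t,x)\equiv U$ proves (i). By von Neumann's minimax theorem, the
function $\lambda\cdot z$ has a saddle point on $\Lambda\times\cK$, which proves
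(ii). It follows that $u$ is optimal exactly when $\lambda^*\in\Lambda^u$ and $u$
minimizes $\lambda^*\cdot\cJ$. Let $V$ be given by Step 1 for $(U,\lambda^*)$.
Then \eqref{verif} proves (iii), with
\begin{equation}\label{pstar}
p^*(t,x)=\nabla V(t,x)+\big(\lambda^*_\gamma\partial_xh_\gamma(x_\gamma)\big)_\gamma.
\end{equation}
\end{proof}

\section{The proof of Theorem~\ref{thmgeneric}}\label{secgeneric}

\begin{proof}
Write $J^\theta$ for the robust cost with data $\theta$. By the standard
stability estimate for Lipschitz equations, the cost of a single model is a
Lipschitz function of its coefficients on bounded sets, uniformly in $u\in\cU$.
Likewise, $J^\theta$ is continuous on $\cU$. It follows that the sets
\[
\mathcal O_j=\big\{\theta\in\mathcal D:\ \operatorname{diam}
\{u:J^\theta(u)\le\inf J^\theta+\delta\}<1/j\ \text{ for some }\delta>0\big\}
\]
are open. If $\theta\in\bigcap_j\mathcal O_j$, every minimizing sequence is
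Cauchy, and its limit is the unique optimal control. By Baire's theorem it
remains to show that each $\mathcal O_j$ is dense. Fix $\theta\in\mathcal D$ and
$\varepsilon\in(0,1)$.

\textbf{Step 1:} \ We construct a nearby problem with finitely many models. Let
$\{\lambda_k\}$ be a countable dense subset of $\Lambda$. Cover $\Gamma$ by open
balls $O_1,\dots,O_N$, with centers $\gamma_i$, such that
$\|\theta_\gamma-\theta_{\gamma_i}\|\le\varepsilon$ for $\gamma\in O_i$. Choose the
radii so that the boundaries are null for every $\lambda_k$. The open sets
$\Gamma_i=O_i\setminus\bigcup_{i'<i}\overline{O_{i'}}$ are disjoint, and their
union has full measure for every $\lambda_k$. Let $\tilde\Lambda\subset\R^N$ be
the closed convex hull of the vectors $(\lambda_k(\Gamma_i))_i$.

We modify the models $\theta_{\gamma_i}$ in three stages. First, interpolate them
piecewise linearly in $t$, and call the result $(b_i,\sigma_i,f_i,h_i)$. Second,
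add $\eta w$ to $(\sigma_i)_i$ so that (R) holds, as
Proposition~\ref{propprev} allows. Third, take a maximal $\varrho$-separated set
$U_0=\{v_1,\dots,v_L\}\subset U$. Let $\chi_l(v)$ be the partition of unity on $U$
proportional to $(\varrho-|v-v_l|)^+$, so that $\chi_l(v_l)=1$. With $\varpi$ from
Lemma~\ref{lemtie}, put
\begin{align*}
\tilde b_i(t,x,v)&=\sum_l\chi_l(v)b_i(t,x,v_l),\\
\tilde f_i(t,x,v)&=\sum_l\chi_l(v)\big[f_i(t,x,v_l)+\eta'l\varpi(t)\big]
+\eta'\dist(v,U_0).
\end{align*}
Choose the time mesh, $\eta$ and $\varrho$ small, and then $\eta'>0$ small. The
resulting models $\tilde\theta_i$ satisfy
$\|\tilde\theta_i-\theta_{\gamma_i}\|\le\varepsilon$. Denote their costs by
$\tilde\cJ_i$, and put $\tilde J=\max_{\lambda\in\tilde\Lambda}\lambda\cdot\tilde\cJ$.

\textbf{Step 2:} \ We show that all minimizing sequences of $\tilde J$ converge
to the same control. Theorem~\ref{thmfinite} applies. Let $\lambda^*$, $V$ and
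$\gap$ be as at the end of its proof. Up to a term independent of $v$, the
function $\gap(t,x,v)$ equals
\[
\sum_l\chi_l(v)\big[\psi_l(t,x)+\eta'l\varpi(t)\big]+\eta'\dist(v,U_0),
\]
where $\psi_l(\cdot,x)$ is $\frac14$-H\"older by Lemma~\ref{lemito}(iii). By
Lemma~\ref{lemtie} and Fubini's theorem, the $L$ brackets are distinct for
a.e.\ $(t,x)$. At such points $\gap(t,x,\cdot)$ has exactly one zero. Let $\phi$
be a Borel selector of $\{\gap=0\}$, and let $\bar X$ be the state it generates.

Let $u^k$ be minimizing, with states $X^k$. The saddle point property and
\eqref{verif} give $\E\int_0^T\gap(t,X^k,u^k)\dif t\to0$. For $\delta>0$, the
function $m_\delta(t,x)=\inf\{\gap(t,x,v):|v-\phi(t,x)|\ge\delta\}$ is Borel and
positive a.e. For every $M>0$,
\[
\E\int_0^T1_{\{|u^k-\phi(t,X^k)|\ge\delta\}}\dif t
\le M\,\E\int_0^T\gap(t,X^k,u^k)\dif t
+\E\int_0^T1_{\{m_\delta(t,X^k)<1/M\}}\dif t.
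\]
By Lemma~\ref{lemito}(ii), the last term tends to zero as $M\to\infty$, uniformly
in $k$. Hence $u^k-\phi(\cdot,X^k)\to0$ in measure. Lemma~\ref{lemstab} now gives
$X^k\to\bar X$, and Lemma~\ref{lemito}(ii) gives $u^k\to\phi(\cdot,\bar X)$ in $\cU$.

\textbf{Step 3:} \ We return to $\Gamma$. With $\dist(\cdot,\emptyset)=\infty$,
define continuous functions on $\Gamma$ by
\begin{gather*}
\alpha_i^M=1\wedge M\dist(\cdot,O_i^c),\qquad
\rho_i^M=\alpha_i^M\prod_{i'<i}(1-\alpha_{i'}^M),\\
\chi^M=\sum_i1\wedge\big(M\dist(\cdot,\Gamma_i^c)-1\big)^+.
\end{gather*}
For large $M$, the $\rho^M_i$ form a partition of unity, and $\rho^M_i=0$ outside
$O_i$. On $\Gamma_i$ we have $\chi^M\uparrow1$, and $\rho_i^M=1$ wherever
$\chi^M>0$. The model $\sum_i\rho_i^M(\gamma)\tilde\theta_i$ is within
$2\varepsilon$ of $\theta_\gamma$. If $\gamma\in O_i$, it is within $4\varepsilon$
of $\tilde\theta_i$, so its cost differs from $\tilde\cJ_i$ by at most
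$C_0\varepsilon$. Here $C_0$ does not depend on $\varepsilon$, $M$ or $u$.

Subtract $C_0\varepsilon(1-\chi^M(\gamma))$ from the terminal cost of this model,
and call the result $\theta^M_\gamma$. Then $\theta^M\in\mathcal D$ and
$\|\theta^M-\theta\|\le(2+C_0)\varepsilon$. Moreover,
\[
\tilde\cJ_i(u)-2C_0\varepsilon(1-\chi^M(\gamma))\le\cJ^{\theta^M}(u;\gamma)
\le\tilde\cJ_i(u),\qquad\gamma\in\Gamma_i.
\]
The middle term is continuous in $\gamma\in\Gamma$, so the supremum defining
$J^{\theta^M}$ may be taken over $\{\lambda_k\}$. Hence, for every $k_0$,
\[
\max_{k\le k_0}\Big\{\sum_i\lambda_k(\Gamma_i)\tilde\cJ_i(u)
-2C_0\varepsilon\int_\Gamma(1-\chi^M)\dif\lambda_k\Big\}
\le J^{\theta^M}(u)\le\tilde J(u).
\]
Each integral tends to zero as $M\to\infty$. The vectors
$(\lambda_k(\Gamma_i))_i$ form a totally bounded set, and $\tilde\cJ$ is bounded.
So $J^{\theta^M}\to\tilde J$ uniformly on $\cU$. By Step 2,
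$\theta^M\in\mathcal O_j$ for large $M$.
\end{proof}

\section{The proof of Theorem~\ref{thmpower}}\label{secpower}

\subsection{The proof of (i)}

\begin{proof}
\textbf{Step 1:} \ We solve the problem for a fixed probability vector $\lambda$.
Put $f^\lambda=\sum_\gamma\lambda_\gamma f_\gamma$,
$h^\lambda=\sum_\gamma\lambda_\gamma h_\gamma$, and
$\mathcal H(t,x,p)=\min_{v\in U}(f^\lambda+p\cdot B)(t,x,v)$. If two uniformly
convex functions differ by a $K$-Lipschitz function, their minimizers are at
distance at most $CK$. So by (C) the minimizer $\hat u(t,x,p)$ is unique, and
\begin{equation}\label{lipu}
|\hat u(t,x,p)-\hat u(t,x',p')|\lesssim|p-p'|+\langle p\rangle|x-x'|.
\end{equation}
Let $\mathsf P_{t,s}$ be convolution with the Gaussian law of covariance
$\mathsf C_{t,s}$. If $|\varphi|\le\langle x\rangle$, then (R$_\alpha$) gives
$|\nabla\mathsf P_{t,s}\varphi|\lesssim(s-t)^{-1/2-\alpha}\langle x\rangle$. This
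singularity is integrable because $\alpha<1/2$. Put $V_0=0$ and
\[
V_{k+1}(t)=\mathsf P_{t,T}h^\lambda
+\int_t^T\mathsf P_{t,s}\,\mathcal H(s,\cdot,\nabla V_k(s,\cdot))\dif s.
\]
The gradient of $x\mapsto\mathcal H(s,x,\nabla V_k(s,x))$ is a.e.\ at most
$C(\langle x\rangle+|\nabla V_k|+|\nabla^2V_k|)$. In the norm
$[\varphi]=\sup e^{-\mu(T-t)}\langle x\rangle^{-1}|\varphi|$ with $\mu$ large, we
therefore have
\begin{gather*}
[\nabla V_{k+1}]+[\nabla^2V_{k+1}]\le C+\tfrac12\big([\nabla V_k]+[\nabla^2V_k]\big),\\
[\nabla V_{k+1}-\nabla V_k]\le\tfrac12[\nabla V_k-\nabla V_{k-1}].
\end{gather*}
So the iteration converges to a fixed point $V$ with locally Lipschitz gradient,
and $|\nabla V|+|\nabla^2V|\lesssim\langle x\rangle$ a.e. Put
$\phi(t,x)=\hat u(t,x,\nabla V(t,x))$ and
\[
\gap(t,x,v)=(f^\lambda+\nabla V\cdot B)(t,x,v)-\mathcal H(t,x,\nabla V(t,x))
\ \ge\ c|v-\phi(t,x)|^2.
\]
Mollify $V$ in $x$ and apply It\^o's formula. Since $\mathcal H(t,x,\nabla V)$ is
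continuous in $x$, we may remove the mollification. For any control $u$, and any
corresponding state $X$ with a square integrable initial value at time $t$, we get
\begin{equation}\label{verif2}
\E_t\Big[\int_t^Tf^\lambda(s,X,u)\dif s+h^\lambda(X(T))\Big]
=V(t,X(t))+\E_t\int_t^T\gap(s,X,u)\dif s.
\end{equation}
By \eqref{lipu}, the drift $B(t,x,\phi(t,x))$ is bounded and locally Lipschitz
in $x$. Hence $\phi$ generates the unique minimizer $u^\lambda$ of $J(\cdot;\lambda)$.

\textbf{Step 2:} \ We find a saddle point. If $\lambda_k\to\lambda$, then
$u^{\lambda_k}$ is a minimizing sequence for $J(\cdot;\lambda)$, because $\cJ$ is
bounded. Let $X^k$ be its states. By \eqref{verif2},
$u^{\lambda_k}-\phi(\cdot,X^k)\to0$ in $L^2$. Gronwall's inequality, up to exit
times from balls, then gives $u^{\lambda_k}\to u^\lambda$. Thus
$z(\lambda):=\cJ(u^\lambda)$ is continuous.

Let $\lambda^*$ maximize $\lambda\cdot z(\lambda)$ on $\Lambda$. For
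$\lambda\in\Lambda$ and $s\in(0,1]$, put $\lambda_s=\lambda^*+s(\lambda-\lambda^*)$.
Then
\[
\lambda_s\cdot z(\lambda_s)\le\lambda^*\cdot z(\lambda^*)\le\lambda^*\cdot z(\lambda_s),
\]
so $(\lambda-\lambda^*)\cdot z(\lambda_s)\le0$. Letting $s\to0$ shows that
$(u^{\lambda^*},\lambda^*)$ is a saddle point. Every optimal control therefore
minimizes $J(\cdot;\lambda^*)$, and so equals $u^{\lambda^*}$.

\textbf{Step 3:} \ It remains to prove that, for each $\lambda$, condition
\eqref{mp} holds if and only if $u=u^\lambda$. This suffices, because
$u=u^\lambda$ and $\lambda\in\Lambda^u$ together imply that $u$ is optimal.

Let $u$ be any control, with state $X$. Put
\[
p(t)=-(\lambda_\gamma P_\gamma(t))_\gamma,\qquad
\xi(t)=p(t)-\nabla V(t,X(t)),\qquad e(t)=\E_t\int_t^T\gap(s,X,u)\dif s.
\]
Restart the state at time $t$ from $X(t)+y$, with $|y|\le1$, and keep the same
control. As the noise is additive, the change of the state solves a random
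ordinary differential equation. It is bounded by $C|y|$ and differs from its
linearization by at most $C|y|^2$. So the left side of \eqref{verif2} increases
by at most $p(t)\cdot y+C\langle X(t)\rangle|y|^2$. Its new value is at least
\[
V(t,X(t)+y)\ge V(t,X(t))+\nabla V(t,X(t))\cdot y-C\langle X(t)\rangle|y|^2.
\]
Thus $e(t)+\xi(t)\cdot y+C\langle X(t)\rangle|y|^2\ge0$ a.s., first for rational
$y$ and then for all $|y|\le1$. We also have $|\xi(t)|\le C\langle X(t)\rangle$.
Choosing $y=-\xi(t)/(2C\langle X(t)\rangle)$ gives
\begin{equation}\label{xie}
|\xi(t)|^2\lesssim\langle X(t)\rangle e(t).
\end{equation}

Condition \eqref{mp} says that $u=\hat u(t,X,p)$. If $u=u^\lambda$, then $e=0$, so
$\xi=0$ and \eqref{mp} holds. Conversely, \eqref{mp}, \eqref{lipu} and \eqref{xie}
imply
\[
\gap(t,X,u)\le-\xi\cdot\big(B(t,X,u)-B(t,X,\phi(t,X))\big)
\le C|\xi|^2\le C_1\langle X\rangle e.
\]
Hence $e(t)\exp(C_1\int_0^t\langle X\rangle\dif s)$ is a nonnegative local
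submartingale. It is dominated by an integrable variable, since
$e\lesssim\langle X\rangle^2$ and $\sup_t|X(t)|$ has Gaussian tails. It vanishes at
$T$, so $e(0)=0$ and $u=u^\lambda$.
\end{proof}

\subsection{The proof of (ii)}

\begin{proof}
As $D\ge2$, there is a unit vector $\nu=(\nu_\gamma)_\gamma$ orthogonal to
$\Sigma(0)$. Let $U=[-1,1]$ and $K=6/T$, let $\Lambda$ consist of all probability
vectors, and put
\[
b_\gamma=R\nu_\gamma u,\qquad f_\gamma=\tfrac12u^2+m_\gamma u,\qquad
h_\gamma=-NKR^{-2}|x-x_0|^2+c_\gamma.
\]
Here $m_1=-m_2=M$, and $m_\gamma=0$ otherwise. The constants $R\ge1$, $c_\gamma$
and $M$ will be chosen in this order. The process $z=\nu\cdot(X-X_0)/R$ satisfies
\[
z(t)=\int_0^tu\,\dif s+\xi(t),\qquad
\xi(t)=R^{-1}\int_0^t\nu\cdot\Sigma\,\dif W,\qquad
\|\xi(t)\|_{L^2(\Omega)}\lesssim R^{-1}t^H,
\]
where $H=\alpha+\frac12>1$. The component of $X$ orthogonal to $\nu$ is not
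controlled. So the average of the $\cJ(u;\gamma)$ equals a constant minus
\[
\mathcal R(u):=\E\Big[Kz(T)^2-\frac12\int_0^Tu^2\dif t\Big].
\]
Let $\Psi(t,z)$ be the value function for maximizing this reward. It is even and
convex in $z$, and it satisfies the dynamic programming principle
\cite[Chapter 3]{Kry}. Also,
\begin{equation}\label{psilip}
|\Psi(t,z)-\Psi(t,z')|\le K(|z|+|z'|+2T)|z-z'|.
\end{equation}

\textbf{Step 1:} \ Let $t_k=2^{-k}T$, and let $s_k$ be the right derivative of
$\Psi(t_k,\cdot)$ at $t_k/4$. We show that, for large $R$, $s_k\ge2$ for all $k$.
We have $s_0=3$. Suppose that $s_k\ge2$, and let $t=t_{k+1}$ and $0\le z\le t$.

The function $v\mapsto\Psi(2t,z+vt)-v^2t/2$ attains its maximum over $[-1,1]$ at
$v=1$. Indeed, we may assume $v\ge0$ by evenness and convexity, and then
\[
\Psi(2t,z+t)-\Psi(2t,z+vt)\ge2t\min\{1-v,\tfrac12\}\ge(1-v^2)t/2.
\]
Apply dynamic programming on $[t,2t]$. For a lower bound, use $u=1$ and Jensen's
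inequality. For an upper bound, let $v$ be the time average of $u$ and use
\eqref{psilip}. This gives
\[
0\le\Psi(t,z)-\big[\Psi(2t,z+t)-t/2\big]\le CR^{-1}t^H.
\]
By convexity,
\[
s_{k+1}\ge\frac4t\big[\Psi(t,t/4)-\Psi(t,0)\big]\ge s_k-4CR^{-1}t_{k+1}^{H-1}.
\]
Since $H>1$, we can fix $R$ so that these losses sum to at most $1$. The claim
follows by induction.

\textbf{Step 2:} \ We show that every maximizer $u$ of $\mathcal R$ satisfies
$|\E z(T)|>1/(4K)$. The first variation shows that $u(t)$ is a.e.\ the projection
of $2K\E_tz(T)$ onto $[-1,1]$. Let $u_0$ be the projection of $2K\E z(T)$. By
Blumenthal's law, $z(t)=u_0t+o(t)$ in $L^2$ as $t\to0$. If $|u_0|\le1/2$, then
dynamic programming and \eqref{psilip} give
\[
\Psi(0,0)\le\E\Psi(t,z(t))\le\Psi(t,t/2)+o(t).
\]
On the other hand, for $t=t_k$, the control $1$ on $[0,t]$ and Step 1 give
\[
\Psi(0,0)\ge\Psi(t,t)-t/2\ge\Psi(t,t/2)+t/2.
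\]
This contradiction proves the claim.

\textbf{Step 3:} \ Write a control as a functional $u(t,W)$. Define a new control
that is $0$ on $[0,\delta]$, and afterwards equals $u(t,W)$ if $W(\delta)>0$ and
$-u(t,-W)$ otherwise. It is odd in $W$, so it has $\E z(T)=0$. Its reward tends to
$\mathcal R(u)$ as $\delta\to0$, because $1_{\{W(\delta)>0\}}\to\frac12$ weakly in
$L^2$. Hence $\mathcal R$ has a maximizing sequence $u^j$ with $\E z(T)=0$.

Let $\cJ^0$ be the cost vector for $M=0$ and $c_\gamma=0$. Its entries are bounded
on $\cU$ by some $C_0$, and
\[
\cJ(u;\gamma)=\cJ^0(u;\gamma)+m_\gamma\E z(T)+c_\gamma.
\]
Pass to a subsequence and put $c_\gamma=-\lim_j\cJ^0(u^j;\gamma)$. Then
$\cJ(u^j)\to0$, and the average of the $\cJ(u;\gamma)$ is nonnegative for every
$u$. Thus $\inf J=0$. An optimal control would have $\cJ(u)=0$ and would maximize
$\mathcal R$. The first coordinate gives $M|\E z(T)|\le2C_0$, which contradicts
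Step 2 when $M>8KC_0$.

For the last assertion, let $\alpha>\alpha'>1/2$, and take a realization of $w$
satisfying (R). Then $\Sigma(t)=t^{\alpha'}w(t)$ is covered by what we have just
proved. It also satisfies (R$_\alpha$), as one sees by integrating over the right
half of $[t,s]$.
\end{proof}

\subsection{The proof of (iii)}

\begin{proof}
\textbf{Step 1:} \ We define the coefficients. Let $T=1/2$ and $D=2$, and fix a
realization of $w$ satisfying (R). Fix an integer $L\ge\max\{3,10/\alpha\}$. For
$k\ge1$ put
\[
\tau_k=2^{-Lk},\qquad\varrho_k=\tau_k^{1/2+\alpha/4},\qquad N_k=2^{(L-1)k-2}.
\]
Call $(2^{-k-1},2^{-k}]$ \emph{stage} $k$, and divide it into $2N_k$ slots of
length $\tau_k$. These are alternately \emph{quiet} and \emph{loud}, starting
with a quiet one. Let $\Sigma=w$ on loud slots and $\Sigma=\tau_k^{\alpha/2}w$ on
quiet slots. Let $i(k)\in\{1,2\}$ have the parity of $k$. Put $\beta=0$ on loud
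slots, and on the quiet slots of stage $k$ put
\[
\beta(t,x)=\sin(x_{i(k)}/\varrho_k)\,e_{i(k-1)}.
\]

An interval of length $r$ contains an interval $I$ of length $r/4$ lying in one
stage $k$. Then $k\lesssim\sL(r)$, and so $\sL(\tau_k)\lesssim\sL(r)$. If
$|I|\ge8\tau_k$, the loud slots inside $I$ have total length at least $|I|/4$.
They contribute at least $cr\sL(r)^{-\kappa}$ to the covariance in every
direction. If $|I|<8\tau_k$, then $I$ contributes at least
$cr^{1+\alpha}\sL(r)^{-\kappa}$. So (R$_\alpha$) holds.

\textbf{Step 2:} \ Suppose that \eqref{sde} has a strong solution $X=\Xi(W)$. For
large $K$, let $W'$ be a Brownian motion that is an independent copy of $W$ on
$[0,2^{-K-1}]$ and has the same increments as $W$ afterwards. Put $X'=\Xi(W')$.
The increments of $W$ after positive times generate $\cF_T$. Hence, for each
fixed $t$,
\begin{equation}\label{resample}
X'(t)-X(t)\to0\quad\text{in }L^2\text{ as }K\to\infty.
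\end{equation}
For $k\le K$, the difference $X'_{i(k)}-X_{i(k)}$ is constant during stage $k$.
Call it $d_k$, and let
\[
E_k=\big\{|\sin(d_k/(2\varrho_k))|\ge2^{-k}\big\}.
\]
We claim that, for large $k\le K$ and with constants independent of $K$,
\begin{equation}\label{cascade}
\PP(E_K^c)\lesssim2^{-K},\qquad\PP(E_k\setminus E_{k-1})\lesssim2^{-k}.
\end{equation}

Over a loud slot of stage $k$ or $k+1$, the increment of a coordinate of
$X/\varrho_k$ is Gaussian, independent of the past, with variance at least
$c\tau_k^{-\alpha/4}$. Modulo $2\pi$, its law is therefore within
$C\exp(-c\tau_k^{-\alpha/4})$ of the uniform law in total variation. Stage $K+1$
ends with a loud slot, and up to that time $X$ and $X'$ are independent. This
proves the first estimate in \eqref{cascade}.

For the second, condition on the past of $(W,W')$ before stage $k$, and on the
increments of $W$ within the quiet slots of stage $k$. Let $s_j$ be the left
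endpoint of the $j$-th quiet slot, and put
$\vartheta_j=X_{i(k)}(s_j)/\varrho_k$. Then
\begin{gather*}
d_{k-1}=d+\sum_{j=2}^{N_k}\operatorname{Im}\big(A_je^{\mathrm i\vartheta_j}\big),\\
A_j=\big(e^{\mathrm id_k/\varrho_k}-1\big)\int_{s_j}^{s_j+\tau_k}
e^{\mathrm i(X_{i(k)}(t)-X_{i(k)}(s_j))/\varrho_k}\dif t,
\end{gather*}
where $d$ and the $A_j$ are determined by the conditioning. Outside an event of
probability $CN_k\exp(-c\tau_k^{-\alpha/2})$, the coordinate $X_{i(k)}$ moves by at
most $\varrho_k$ within each quiet slot. On $E_k$ we then have
$|A_j|\ge2^{-k}\tau_k$ for all $j$.

Consecutive phases $\vartheta_j$ are separated by independent loud increments.
So, with an error $CN_k\exp(-c\tau_k^{-\alpha/4})$ in total variation, we may
replace $\vartheta_2,\dots,\vartheta_{N_k}$ by independent uniform phases. A
uniform phase $\vartheta$ satisfies
$|\E e^{\mathrm is\sin\vartheta}|\le e^{-c\min\{1,s^2\}}$ for all real $s$. After
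the replacement, every nonconstant Fourier coefficient of the conditional law of
$d_{k-1}/\varrho_{k-1}$ modulo $2\pi$ has modulus at most
\[
\exp\big(-c(N_k-1)\min\{1,4^{-k}\tau_k^2\varrho_{k-1}^{-2}\}\big)\le\exp(-c4^k).
\]
Here we used $N_k\ge c4^k$ and
$N_k4^{-k}\tau_k^2\varrho_{k-1}^{-2}=c\,2^{(L\alpha/2-3)k}\ge c4^k$.

Now take $M=2^{k-2}$. The indicator of $\{|\sin(y/2)|<2^{1-k}\}$ is at most a
constant times $\big(\sin(My/2)/(M\sin(y/2))\big)^2$. This trigonometric
polynomial has nonnegative coefficients with sum $1$, and its constant term is
$1/M$. So the conditional probability of $E_{k-1}^c$ is at most
$C(2^{-k}+e^{-c4^k})$. The two errors above are also $O(2^{-k})$, which proves
\eqref{cascade}.

By \eqref{cascade}, there is a fixed $k_0$ with $\PP(E_{k_0})\ge1/2$ for all
$K>k_0$. But \eqref{resample} gives $d_{k_0}\to0$ in probability. This
contradiction shows that there is no strong solution.

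\textbf{Step 3:} \ Take $U=[-1,1]^2$, $b=u$, $h=0$, and
$f=\varrho_k^2|u-\beta(t,x)|^2$ on stage $k$. Then (H2) holds. The drift $\beta$
is Lipschitz in $x$ for $t\ge\delta>0$. So we may use the control $0$ up to time
$\delta$ and the feedback $\beta$ afterwards, which shows that $\inf J=0$. The
state of an optimal control would be a strong solution of \eqref{sde}.
\end{proof}

\appendix
\section*{Appendix}
\section{Technical lemmas}

The first lemma is a case of the Arsenin--Kunugui theorem
\cite[Theorem 18.18]{Kec}.

\begin{lem}\label{lemsel}
Let $S$ be a standard Borel space and $U$ a compact metric space. If
$A\subset S\times U$ is Borel with compact sections, then its projection onto $S$
is Borel, and $A$ has a Borel selector on that projection.
\end{lem}

Suppose that $\varphi$ is Borel on $S\times U$ and continuous in the second
variable. Applying the lemma to the sets $A\cap\{\varphi\le r\}$ shows that the
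minimum of $\varphi$ over the sections of $A$ is Borel.

\begin{lem}\label{lemtie}
Let $n_k=2^{2^k}$. The continuous function $\varpi(t)=\sum_{k\ge1}k^{-2}\cos(n_kt)$
does not agree with any $\frac14$-H\"older function on a subset of $[0,T]$ of
positive measure.
\end{lem}

\begin{proof}
Put $\delta_k=\pi/n_k$. Since $n_j/n_k$ is an even integer for $j>k$,
\[
\varpi(t+\delta_k)-\varpi(t)=-2k^{-2}\cos(n_kt)+O(n_k^{-1/2}).
\]
Suppose that $\varpi$ agrees with a $\frac14$-H\"older function on $E$. Then
$|\cos(n_kt)|\lesssim k^2n_k^{-1/4}$ on $E\cap(E-\delta_k)$, so the measure of this
set tends to zero. By continuity of translations it also tends to $|E|$.
\end{proof}

\section{The proof of Proposition~\ref{propprev}}

\begin{proof}
Call the intervals $[jT/n_k,(j+1)T/n_k)$ the cells of level $k$. Fix a cell $I$
of level $k-1$, a unit vector $\nu$, and $y\in\R$. Condition on all
$\zeta_{k',j}$ with $k'\ne k$. The integrals of
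$|y+\nu\cdot(\Sigma_1+\eta w)|^2$ over the $n_{k-1}$ cells $I'\subset I$ of level
$k$ are then independent.

Choose $i$ with $\nu_i^2\ge1/D$. By the parallelogram law, at least one of the
two values $\pm e_i$ of the coefficient on $I'$ makes the integral over $I'$ at
least $\eta^2k^{-4}|I'|/(2D)$. This bound therefore holds with conditional
probability at least $1/(2D)$. By Hoeffding's inequality,
\begin{equation}\label{rms}
\Big(\frac1{|I|}\int_I|y+\nu\cdot(\Sigma_1+\eta w)|^2\dif t\Big)^{1/2}\ge ck^{-2}
\end{equation}
outside an event of probability $\exp(-cn_{k-1})$.

Take the union of these events over the $n_{k-1}$ cells $I$, and over a
$k^{-3}$-net of the pairs $(\nu,y)$ with $|y|\le\sup|\Sigma_2|$. The net can be
chosen of size polynomial in $k$. By the Borel--Cantelli lemma, almost surely
\eqref{rms} holds on the net for all large $k$ and all $I$.

On each $I$, the function $\nu\cdot\Sigma_2(\cdot,x)$ oscillates by $o(k^{-3})$,
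uniformly in $x$ and $\nu$. The triangle inequality in $L^2(I)$ now gives, for all
large $k$ and all $I$, $x$ and unit $\nu$,
\[
\int_I|\nu\cdot(\Sigma(t,x)+\eta w(t))|^2\dif t\ge ck^{-4}|I|.
\]
Given an interval of small length $r$, take the least $k$ with $T/n_{k-1}\le r/4$.
Then $k\lesssim\log\sL(r)$, and the cells of level $k-1$ inside the interval cover
at least half of it. The covariance over the interval is thus at least
$cr(\log\sL(r))^{-4}$ in every direction. This gives (R) for short intervals.
Every longer interval contains a short one of fixed length, so (R) holds in
general.

Finally, the continuous functions satisfying (R) form an $F_\sigma$ subset of
$C([0,T];\R^D)$, and the law of $w$ has compact support. We have shown that every
translate of the complement of this set is null for that law. This is the
definition of prevalence.
\end{proof}

\end{document}
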